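# Exact Online Denoising of Mixing Perturbed POMDPs: Trading Forward Noise for Delay

Claude

*Autonomous unpublished manuscript*

**Abstract**—A denoising front end for reinforcement learning (RL) should turn a perturbed, partially observable Markov decision process (P²OMDP) into an MDP that any RL algorithm can use. Outside special models, the known guarantees are approximate. We show that exactness becomes possible when the denoiser first adds noise. Our denoiser knows the model, passes on slightly noisier observations, and releases clean states with a bounded delay. Under every policy, its outputs and the actual current state have the same joint law as if the true past states had been disclosed.

The main theorem covers nonlinear systems on the $d$-torus with finitely many actions, Gaussian process noise, and Gaussian perturbation of the full state. If the drift is a periodic $C^1$ map whose Jacobian is invertible on a dense set, exact denoising is possible at every perturbation level and for every added variance $v>0$. It is impossible at $v=0$ whenever the drift takes some value only once. For partially observed finite-state models with positive invertible transition matrices, we give a necessary and sufficient condition. It holds for almost all transitions under any nonconstant sensor. In both settings, the resulting causal state is exactly Markov, and its normalized value loss is at most linear in the added noise, uniformly in the discount factor.

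## I. Introduction

An agent in a P²OMDP receives incomplete and noisy measurements of its environment. These measurements are not Markov, whereas most RL algorithms are designed and analyzed for MDPs. Causal state extraction tries to close this gap with a module placed between the sensor and the algorithm.

*Diffusion-based denoising* is a recent candidate for this module. Li et al. [1] regard the measurement as an intermediate step of a diffusion, add further noise, and run a reverse process to obtain a clean state. They define a causal state by exact identities for the conditional laws of the reward and the next state, and propose their method for use with any RL algorithm. Their guarantee bounds the value error and retains a term that does not vanish with the sample size.

*Exactness* is what a guarantee for arbitrary algorithms requires. A process with a small defect at each step can eventually be distinguished from the intended MDP, so each algorithm needs its own robustness analysis. The exact Bayesian filter has no defect, but it is generally infinite-dimensional for nonlinear systems. Even for a finite chain it typically depends on the entire past [2].

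This paper asks whether an online denoiser can output clean states that are exactly interchangeable with the true ones. The answer turns on the forward noise. Adding noise lets the denoiser withhold a little information, which it later spends to correct its reverse step.

### A. Contribution

The action set is finite throughout, and the transitions satisfy a one-step mixing condition.

**Algorithm Design:** The denoiser draws past states from the fixed-lag posterior, as an ideal conditional diffusion model would. It then accepts or rejects the draw using the withheld information. Under a condition that we call a reserve, this procedure is exact under every policy (Theorem 1).

**Theoretical Guarantee:**

- For nonlinear Gaussian systems on the torus with a perturbed full-state sensor, we give an explicit sufficient condition on the added variance $v$. For nondegenerate periodic drifts it is simply $v>0$, in any dimension and at any noise level (Theorem 2).
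- For reconstructible finite-rank models with bounded sensor densities, replacing a fraction $\eta$ of the observations permits delay $O(\log(1/\eta))$. Almost every finite-state model with a nonconstant sensor qualifies (Theorem 3).
- The outputs define an exact MDP whose normalized optimal value is within $O(\eta)$ of the P²OMDP optimum, where $\eta$ is the strength of the forward noise (Theorem 4).
- For finite models with a known full-rank sensor and a known initial law, independent restarts can replace knowledge of the transitions without any loss of exactness (Theorem 5).

**Limits:** We exhibit broad classes in which forward noise, Gaussian-type smoothness of the dynamics, reconstructibility, and logarithmic delay are each necessary (Theorem 6).

### B. Related Work

*1) Markov representations:* Approximate information states [3] and finite windows [4]–[6] give MDPs that differ from the process actually encountered. Jordan and Kamgarpour [6] single out this mismatch as a central obstacle in the analysis of learning. Exact finite-memory states are known under decodability [7] and in structured models with deterministic observations [8]. They also exist when true states are disclosed with a delay [9]. We simulate that disclosure without ever seeing a true state.

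*2) Online generative denoising:* The closest work is the perceptual Kalman filter of Freirich, Michaeli, and Meir [10]. For uncontrolled linear Gaussian signals, it produces causal estimates with exactly the law of the signal, using a process of unutilized information. We treat nonlinear controlled systems, and we also match the joint law with the observations and the actual current state. Whiteley and Lee [11] sample hidden Markov posteriors exactly using random coalescence times. Morzfeld and Hodyss [12] condition diffusion models on observation windows to approximate the filter.

*3) Sources of the techniques:* Our notion of exactness is a controlled form of Markov intertwining [13], [14]. Withholding information by adding noise is the idea behind data fission [15], and mean-preserving splitting of beliefs goes back to [16]. The forgetting lemma and the span bound adapt standard arguments [17], [18]. Theorem 5 combines Bernoulli factories [19] with randomized telescoping [20]; such factories were used to make a reduction exact in [21].

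To our knowledge, exact simulation of delayed state information from noisy observations has not been established before.

## II. Preliminaries and Problem Formulation

### A. Notation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the total mass of the absolute value of a measure. Total variation distance is $\mathrm{TV}=\frac12\|\cdot\|_1$. The torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carries the uniform probability measure. The wrapped Gaussian density of variance $t$ is
$$\theta_t(x)=\sum_{n\in\mathbb Z^d}e^{-t|n|^2/2}e^{in\cdot x}.$$
It is smooth and strictly positive. Constants $c,C>0$ may change from line to line.

### B. Perturbed POMDP

The state and observation spaces $\mathcal S,\mathcal O$ are standard Borel, and the action set $\mathcal A$ is finite. The system evolves by
$$s_0\sim\mu,\qquad s_{t+1}\sim P(\cdot\mid s_t,a_t),\qquad o_{t+1}\sim O(\cdot\mid s_{t+1}).$$
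The sensor has density $O(o\mid s)$ with respect to a probability measure $u$. The mean reward is $r(s,a)\in[0,1]$. Any measurement available to the agent is part of $o_t$. For a belief $b$, the law of the next state under action $a$ is $P_ab$.

**Assumption 1 (Mixing).** There is $\kappa\in(0,1)$ such that $P(\cdot\mid s,a)\ge\kappa P(\cdot\mid s',a)$ for all $s,s',a$.

This assumption is in force throughout. We also fix a linear space $\Psi$ of bounded measurable functions on $\mathcal S$ that contains the constants, the rewards $r(\cdot,a)$, and all functions $P(B\mid\cdot,a)$. Except in Theorem 3(a), $\Psi$ can be taken to consist of all bounded measurable functions, and we do so.

### C. Exact Denoising and Causal States

A *forward kernel* $G$ on $\mathcal O$ produces $\tilde o_t\sim G(\cdot\mid o_t)$. The resulting noisier sensor has density $\tilde O$ with respect to $u$. The *strength* of $G$ is
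$$\sup_s\mathrm{TV}\big(\tilde O(\cdot\mid s),O(\cdot\mid s)\big).$$

Fix a period $m\ge1$ and a delay $L\ge1$. In the *reference process*, the agent receives $\tilde o_t$ at each time $t$. At every multiple $t>L$ of $m$, it also receives those true states among $s_1,\dots,s_{t-L}$ that have not yet been released.

A *denoiser* is a randomized causal procedure that sees only actions and raw observations and emits outputs in the same format. In either process, $\mathcal H_t$ denotes the outputs up to time $t$ together with $a_0,\dots,a_{t-1}$. A policy chooses $a_t$ from $\mathcal H_t$ and private randomness. An entire learning algorithm therefore counts as one policy.

**Definition 1 (Exact denoiser).** A denoiser is exact if, for every policy, time $t$, bounded measurable $\Gamma$, and $\psi\in\Psi$,
$$\mathbb E[\Gamma(\mathcal H_t)\psi(s_t)]=\mathbb E^{\rm ref}[\Gamma(\mathcal H_t)\psi(s_t)].\tag{1}$$

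With only $\psi=1$, a simulator that ignores the sensor would satisfy (1). The factor $\psi(s_t)$ ties the outputs to the actual system. The released states need not equal the actual past states, but they must carry exactly the same information about the present.

The associated *causal state* $z_t$ consists of $t\bmod m$, the last released state, and the actions and noisier observations that follow that state. Before the first release it is the whole history. It never covers more than $L+m$ steps.

## III. Algorithm Design

### A. Forward Step and Reserve

Let $\mathbb E_{b,\mathbf a}$ refer to one block of $m$ steps with $s_0\sim b$ and action word $\mathbf a$. We write $\mathbb E_{x,\mathbf a}$ when $s_0=x$. The shown data are $\tilde{\mathbf o}=\tilde o_{1:m}$. The withheld data $\mathbf h$ are the raw observations and the random numbers used by $G$.

**Definition 2 (Reserve).** Suppose $\tilde O$ is positive and bounded. The forward kernel has reserve constant $C_*$ at period $m$ if there is a weight $w(x,\mathbf h)$ with $|w|\le C_*$ such that
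$$\mathbb E_{b,\mathbf a}[w(x,\mathbf h)\psi(s_m)\mid\tilde{\mathbf o}]=\mathbb E_{x,\mathbf a}[\psi(s_m)\mid\tilde{\mathbf o}]\tag{2}$$
for all $b,\mathbf a,\tilde{\mathbf o},x$ and $\psi\in\Psi$. The weight may depend on $(b,\mathbf a,\tilde{\mathbf o})$ and is jointly measurable.

In words, a signed reweighting of the withheld data reproduces the effect of knowing the state at the start of the block.

### B. Corrected Reverse Step

At a release time $t$, let $y$ be the segment of states that is due. Let $\mathcal G_t$ be $\mathcal H_t$ without $y$. In the reference process, define:

- $\lambda$, the law of $y$ given $\mathcal G_t$;
- $\varrho$, the law of $s_{t-m}$ given $\mathcal G_t$;
- $\varrho_y$, the law of $s_{t-m}$ given $(\mathcal G_t,y)$;
- $b$, the law of $s_{t-m}$ given $\mathcal H_{t-m}$.

Bayes' formula expresses these through $z_{t-m}$ and the current block, independently of the policy. With the weight $w$ for this block, put
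$$\Delta(y,\mathbf h)=\int w(x,\mathbf h)\,(\varrho_y-\varrho)(dx).\tag{3}$$

**Algorithm 1: Exact online denoising**

1. At each step, receive $o_t$, draw $\tilde o_t\sim G(\cdot\mid o_t)$, and pass $\tilde o_t$ to the agent. Store the withheld data in $\mathbf h$.
2. At a release time, draw $y\sim\lambda$ and accept it with probability $\frac23(1+\Delta(y,\mathbf h))$. Repeat until a draw is accepted, and release it.
3. At every multiple of $m$, erase $\mathbf h$.

## IV. Theoretical Guarantee

*Step 1: From a reserve to exactness.* Delay makes $\varrho_y-\varrho$ small, so the signed correction (3) defines valid probabilities.

**Theorem 1 (Exchange of noise for delay).** Suppose $G$ has reserve constant $C_*$ at period $m$, and
$$L\ge m+\kappa^{-2}\log(4C_*).$$
Then Algorithm 1 is well defined and exact. It uses $3/2$ posterior draws per release on average.

*Proof:* See Appendix A.

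*Step 2: Nonlinear systems under Gaussian perturbation.* On $\mathcal S=\mathcal O=\mathbb T^d$, consider
$$s_{t+1}=f(s_t,a_t)+\sqrt q\,\xi_t,\qquad o_t=s_t+\sigma e_t,\qquad\tilde o_t=o_t+\sqrt v\,\zeta_t.\tag{4}$$
Here $q,\sigma>0$, and $\xi_t,e_t,\zeta_t$ are independent standard Gaussian vectors. Assumption 1 holds with $\kappa=\min\theta_q/\max\theta_q$.

**Theorem 2 (Exact denoising of Gaussian perturbations).** Suppose that, for each action, $f(\cdot,a)$ is $C^1$ and its Jacobian $Df$ is invertible at some point. Define
$$\Lambda=\max_a\sup_{|e|=1}\inf\big\{|Df(s,a)^\top e|:\det Df(s,a)\ne0\big\}.$$
If
$$q^2v>\Lambda^2\sigma^2(\sigma^2+v)^2,\tag{5}$$
then (4) has a finite reserve constant at period $2$. It therefore has an exact denoiser with finite delay.

In particular, suppose each $f(\cdot,a)$ is the reduction modulo $2\pi$ of a periodic $C^1$ map $\mathbb R^d\to\mathbb R^d$ whose Jacobian is invertible on a dense set. Then $\Lambda=0$, and the conclusion holds for all $d$, all $q,\sigma>0$, and every $v>0$.

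*Proof:* See Appendix B.

When $\Lambda>0$ and $\Lambda\sigma^2\le q/3$, the choice $v=2\Lambda^2\sigma^6/q^2$ satisfies (5).

Equation (2) is here an exact Gaussian deconvolution in an infinite-dimensional space. Solving it with the last observation alone would require the ratio of two predictive densities to be an entire function, and such a ratio generally has complex poles. The proof uses two consecutive observations and divides each Fourier frequency between them.

*Step 3: Partial observability.* A model has *finite rank* if $\Psi$ can be chosen as the span of the coordinates of a map $\Phi:\mathcal S\to\mathbb R^p$ with $|\Phi|\le1$. For finite $\mathcal S$, we take $\Phi(s)$ to be the $s$th standard basis vector. Let $\beta=\mathbb E_{b,\mathbf a}[\Phi(s_m)\mid o_{1:m}]$. The model is *reconstructible with window $m$* if
$$\alpha:=\inf_{b,\mathbf a}\lambda_{\min}\big(\mathbb E_{b,\mathbf a}[\beta\beta^\top]\big)>0.$$

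**Theorem 3 (Exact denoising under partial observability).**

(a) Consider a finite-rank model that is reconstructible with window $m$ and has $O\le B$. Let $G$ replace the observation, with probability $\eta\in(0,1]$, by an independent draw from $u$. Then $G$ has reserve constant $(B/\eta)^m/\alpha$. Hence Algorithm 1 is exact for this $\Psi$ with $L=O(\log(1/\eta))$ as $\eta\to0$.

(b) Let $|\mathcal S|=S\ge2$, and fix any sensor for which $O(\cdot\mid s)$ is not the same for all $s$. For Lebesgue-almost all transition matrices, the model is reconstructible with window $2(S^2-S+1)$.

*Proof:* See Appendix C.

For finite $\mathcal S$, taking $u$ to be the average emission law gives $B=S$. Thus a single noisy bit per step generically suffices for exact denoising.

*Step 4: Causal states and values.* Let $V^*$ be the optimal $\gamma$-discounted return over all policies that use the full history of raw observations.

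**Theorem 4 (Exact MDP and value bound).** Consider an exact denoiser whose forward kernel has strength at most $\eta$.

(a) The causal state $z_t$ is the state of a time-homogeneous MDP. Under every policy, $\mathbb E[r(s_t,a)\mid\mathcal H_t]=\hat r(z_t,a)$ for one fixed function $\hat r$. The law of $s_{t+1}$ given $(\mathcal H_t,a_t)$ likewise depends only on $(z_t,a_t)$.

(b) For every $\gamma\in(0,1)$, the optimal value $\hat V^*$ of this MDP satisfies
$$0\le(1-\gamma)(V^*-\hat V^*)\le6\eta/\kappa^2.$$
In model (4), one may take $\eta=\sqrt{d/8}\,v/\sigma^2$.

*Proof:* See Appendix D.

Consequently, any RL algorithm run on $(z_t,\hat r)$ has exactly the trajectory law that it has on this MDP, for all time. Its actual expected return equals its return in the MDP.

*Step 5: Unknown transitions.* Plugging an estimated model into Algorithm 1 would generally lose exactness. Unbiased simulation avoids this. A *probe* restarts an independent copy of the system, plays two actions, and records the two noisy observations.

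**Theorem 5 (Exactness from samples).** Let $\mathcal S$ and $\mathcal O$ be finite. Suppose $\mu$ and $O$ are known and the laws $O(\cdot\mid s)$ are linearly independent. Suppose the transition probabilities are unknown, apart from a known lower bound $\kappa>0$. For every replacement probability $\eta\in(0,1]$, one denoiser is exact for all such transitions. Its delay is $O(\log(1/\eta))$ as $\eta\to0$. Its expected number of probes per step is bounded uniformly in time and in the transitions.

*Proof:* See Appendix E.

## V. Limits of Exact Denoising

The following statements apply to all denoisers, including those with unlimited memory.

**Theorem 6 (Necessary conditions).**

(a) *Forward noise.* In model (4), suppose that for some action, $f(\cdot,a)$ is continuous and takes some value at exactly one point. If $v=0$, no exact denoiser exists for any $m,L$.

(b) *Smoothness.* Consider a random walk on $\mathbb T^1$ with uniform initial state, step density $p$, and sensor $o_t=s_t+\sigma e_t$. If an exact denoiser exists for some $G,m,L$, then $|\hat p(n)|\le e^{-cn^2}$ for some $c>0$ and all $n$.

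(c) *Reconstructibility.* Let $\mathcal S$ be finite and all transition matrices positive and invertible. If an exact denoiser exists for some $G,m,L$, the model is reconstructible with some window.

(d) *Delay.* In the setting of (c), let $|\mathcal S|\ge2$, let $\mathcal O$ be finite, and let all emission probabilities be positive. There is $c>0$ such that, for all small $\eta$, every exact denoiser of strength at most $\eta$ has $L+m\ge c\log(1/\eta)$.

*Proof:* See Appendix F.

For nondegenerate periodic drifts that take some value only once, Theorems 2 and 6(a) show that **exact denoising is possible if and only if $v>0$**. An example is $f(s,a)_i=\sin(s_i+a_i)$, with $a$ in a finite subset of $\mathbb T^d$.

In the setting of (c), reconstructibility is necessary and sufficient. For reconstructible models in the setting of (d), the least possible $L+m$ is $\Theta(\log(1/\eta))$.

## VI. Conclusion

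For the mixing models studied here, a denoiser can give an agent an exact substitute for delayed access to the true state. The forward noise, which is a training device in diffusion models, is what makes this possible.

The results concern existence, and we make no claim of computational efficiency. Theorem 2 gives no explicit bound on the delay. We have not settled systems on $\mathbb R^d$, partial sensors in infinite-rank models, or drifts with $\Lambda>0$ outside condition (5). Exactness with unknown transitions is proved only for finite models.

## Appendix

### A. Proof of Theorem 1

**Lemma 1 (Forgetting).** Condition on a sequence of actions and of observations from any sensor. The states then form a Markov chain, each of whose kernels contracts distances between probability measures in $\|\cdot\|_1$ by the factor $1-\kappa^2$. In particular, two filters started from different beliefs and given the same $n$ steps of data differ by at most $2(1-\kappa^2)^n$.

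*Proof:* The conditional kernels have the form $Q_i(ds'\mid s)\propto P(ds'\mid s,a_i)c_i(s')$, where $c_i$ is the likelihood of the remaining observations. They do not depend on the initial belief. Applying Assumption 1 to both the numerator and the normalizer gives $Q_i(\cdot\mid s)\ge\kappa^2Q_i(\cdot\mid s'')$ for all $s,s''$. This common component gives the contraction. ∎

The segment $y$ ends $L-m$ steps before $s_{t-m}$, and $\varrho=\int\varrho_y\,\lambda(dy)$. Lemma 1 therefore gives
$$|\Delta|\le2C_*(1-\kappa^2)^{L-m}\le\tfrac12,\qquad\int\Delta(y,\mathbf h)\,\lambda(dy)=0.$$
Each draw is accepted with overall probability $2/3$, and the accepted draw has law
$$K(dy\mid\mathbf h)=(1+\Delta(y,\mathbf h))\,\lambda(dy).\tag{6}$$

Fix a policy and condition on its private randomness. We prove (1) by induction over blocks. It holds at time $0$. Suppose it holds at $t-m$, where $t$ is a multiple of $m$.

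Since $P(B\mid\cdot,a)\in\Psi$, the law of $(\mathcal H_{t-m},a_{t-m},s_{t-m+1})$ is the same in both processes. They then follow identical rules until the release. Hence $(\mathcal G_t,\mathbf h,s_{t-m+1:t})$ has the same law in both. This proves (1) inside the block, and also at $t$ if no release is due.

Suppose a release is due. Actions depend only on shown data, so they contribute no factor to Bayes' formula. Given $\mathcal G_t$, the pair $(\mathbf h,s_t)$ thus has the conditional law on the left of (2). Put $g(x)=\mathbb E_{x,\mathbf a}[\psi(s_m)\mid\tilde{\mathbf o}]$. By (2), (3), (6), and Fubini's theorem,
$$\begin{aligned}\mathbb E[\psi(s_t)K(dy\mid\mathbf h)\mid\mathcal G_t]&=\lambda(dy)\Big(\int g\,d\varrho+\int g\,d(\varrho_y-\varrho)\Big)\\&=\lambda(dy)\,\mathbb E^{\rm ref}[\psi(s_t)\mid\mathcal G_t,y].\end{aligned}$$
The last equality is the Markov property at $s_{t-m}$. Integrating against $\Gamma(\mathcal G_t,y)$ gives (1) at time $t$. ∎

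### B. Proof of Theorem 2

Fix a block of length two and write $f=f(\cdot,a_1)$. Before any observation, $s_1$ has density $\pi=\theta_q*\nu$ for some probability measure $\nu$. All such densities are uniformly bounded below and uniformly Lipschitz. The constants below do not depend on $\pi$.

For continuous $w$ on $\mathbb T^d\times\mathbb T^d$, define
$$(Rw)(s')=\int\pi(s)\,\theta_q(s'-f(s))\,\mathbb E[w(s+\sigma e_1,s'+\sigma e_2)]\,ds.$$
This is the density of the measure $\mathbb E[w(o_1,o_2);s_2\in\cdot\,]$. For $\tau\in(0,1)$, let $\mathcal W_\tau$ be the Banach space of functions with finite norm
$$\|F\|_\tau=\sum_n|\hat F(n)|\,e^{q\tau|n|^2/2}.$$

**Lemma 2 (Exact two-step deconvolution).** Suppose
$$\sigma^2(1-\tau)^2+\sigma^2\Lambda^2\tau^2<q\tau(1-\tau).\tag{7}$$
Then every $F\in\mathcal W_\tau$ equals $Rw$ for a continuous $w$ with $\|w\|_\infty\le C\|F\|_\tau$. The solution depends measurably on $(\pi,F)$.

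*Proof:* Choose $\Lambda<\Lambda_1<\Lambda_2<\Lambda_3$ such that (7) holds with $\Lambda_3$ in place of $\Lambda$. Define the summable weight
$$\omega(j)=\exp\big(-q(1-\tau)|j|^2/2+q\sqrt d\,|j|/2\big),\qquad j\in\mathbb Z^d.$$

*Local profiles.* By the definition of $\Lambda$ and compactness of the sphere, there are finitely many open sets $U$ with two properties. Each contains a point where $Df$ is invertible. Every unit vector $e$ satisfies $|Df^\top e|\le\Lambda_1$ throughout one of them.

For each $U$, there is a continuous complex function $\rho_U$, compactly supported in $U$, such that
$$\sum_j\omega(j)\Big|\int\rho_U(s)e^{-ij\cdot f(s)}ds-\mathbf 1_{j=0}\Big|\le\tfrac14.\tag{8}$$
Indeed, the sequences $(\int\rho\,e^{-ij\cdot f})_j$, for $\rho$ of this kind, are dense in $\ell^1(\omega)$. This follows from the classical duality argument for approximate controllability. A continuous functional annihilating them has coefficients $|\gamma_j|\le C\omega(j)$. The real-analytic function $\sum_j\gamma_je^{-ij\cdot x}$ then vanishes on $f(U)$, which has nonempty interior by the inverse function theorem. Hence all $\gamma_j$ vanish, and Hahn–Banach gives density.

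*Modulation at low frequency cost.* For $k\in\mathbb Z^d$, choose $U$ for the direction $k/|k|$, or any $U$ if $k=0$. Set
$$\varphi_k=e^{ik\cdot f}\rho_U/\pi.$$
Let $J$ be a Schwartz function on $\mathbb R^d$ whose transform $\hat J(\zeta)=\int J(x)e^{-ix\cdot\zeta}dx$ equals $1$ for $|\zeta|\le\Lambda_1$ and $0$ for $|\zeta|\ge\Lambda_2$. For $M>|k|$, put
$$\chi_k(s)=\int_{\mathbb R^d}J(x)\,\varphi_k(s-x/M)\,dx.$$
These functions are uniformly bounded trigonometric polynomials with frequencies of norm at most $\Lambda_2M$.

For fixed $x$, uniform continuity of $Df$ and equicontinuity of the functions $\rho_U/\pi$ give
$$\varphi_k(s-x/M)-\varphi_k(s)e^{-ix\cdot Df(s)^\top k/M}\longrightarrow0\qquad(M\to\infty),$$
uniformly in $s$, $\pi$, and $|k|<M$. Wherever $\varphi_k(s)\ne0$, we have $\hat J(Df(s)^\top k/M)=1$. Dominated convergence therefore gives $\|\chi_k-\varphi_k\|_\infty\to0$ with the same uniformity.

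Take $M=|k|+M_0$, with $M_0$ so large that $\|\chi_k-\varphi_k\|_\infty\le1/(4\sum_j\omega(j))$. By (8), the numbers $c_k(j)=\int\pi\chi_ke^{-i(k+j)\cdot f}ds$ satisfy
$$\sum_j\omega(j)\,|c_k(j)-\mathbf 1_{j=0}|\le\tfrac12.\tag{9}$$
Let $\chi_k^\flat$ have Fourier coefficients $\hat\chi_k(j)e^{\sigma^2|j|^2/2}$. Then $\mathbb E\chi_k^\flat(s+\sigma e_1)=\chi_k(s)$, and
$$\|\chi_k^\flat\|_\infty\le CM^de^{\sigma^2\Lambda_2^2M^2/2}\le Ce^{\sigma^2\Lambda_3^2|k|^2/2}.\tag{10}$$

*Dividing each frequency between the observations.* For $n\in\mathbb Z^d$, let $k$ be a lattice point nearest to $\tau n$, and let $l=n-k$. Define
$$w_n(o,o')=e^{(q|k|^2+\sigma^2|l|^2-q\tau|n|^2)/2}\,\chi_k^\flat(o)\,e^{il\cdot o'}.$$
By (10), $\log\|w_n\|_\infty$ is at most
$$\tfrac12\big[\sigma^2(1-\tau)^2+\sigma^2\Lambda_3^2\tau^2-q\tau(1-\tau)\big]|n|^2+O(1+|n|).$$
The bracket is negative, so $\sup_n\|w_n\|_\infty\le C$.

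Let $u_n(s')=e^{-q\tau|n|^2/2}e^{in\cdot s'}$. These functions identify $\mathcal W_\tau$ isometrically with $\ell^1(\mathbb Z^d)$. Expanding $\theta_q$ in its Fourier series gives
$$\begin{aligned}Rw_n&=e^{(q|k|^2-q\tau|n|^2)/2}\sum_je^{-q|k+j|^2/2}c_k(j)\,e^{i(n+j)\cdot s'}\\&=\sum_jc_k(j)\,e^{q(\tau n-k)\cdot j-q(1-\tau)|j|^2/2}\,u_{n+j}.\end{aligned}$$
Since $|\tau n-k|\le\sqrt d/2$, the last exponential is at most $\omega(j)$. It equals $1$ at $j=0$. By (9), $\|Rw_n-u_n\|_\tau\le1/2$.

The map $Q:u_n\mapsto w_n$ thus extends to a bounded operator from $\mathcal W_\tau$ to the continuous functions, and $\|RQ-I\|\le1/2$ on $\mathcal W_\tau$. The required solution is
$$w=Q\sum_{i\ge0}(I-RQ)^iF.$$
Each term is measurable in $(\pi,F)$. If $F$ is real, take the real part of $w$. ∎

We now verify (2). Put $\varsigma=\sigma^2+v$ and $\tau_0=\varsigma/(q+\varsigma)$. At $\tau=\tau_0$, multiplying (7) by $(q+\varsigma)^2$ gives $\sigma^2q^2+\sigma^2\Lambda^2\varsigma^2<q^2\varsigma$, which is (5). Hence (7) also holds for some $\tau<\tau_0$.

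Given $s_0=x$ and $\tilde{\mathbf o}$, the density of $s_2$ is
$$F_x=Z_x^{-1}\,\theta_\varsigma(\tilde o_2-\cdot)\,(\theta_q*\nu_x),$$
where $\nu_x$ is a probability measure and $Z_x\ge\min\theta_\varsigma$. Completing the square gives
$$|\hat F_x(n)|\le C\sum_ke^{-q|k|^2/2-\varsigma|n-k|^2/2}\le Ce^{-q\tau_0|n|^2/2}.$$
Thus $\|F_x\|_\tau\le C$, and Lemma 2 gives uniformly bounded $\bar w_x$ with $R\bar w_x=F_x$.

Let $Z\le(\max\theta_\varsigma)^2$ be the density of $\tilde{\mathbf o}$ under $(b,\mathbf a)$. Set
$$w(x,\mathbf h)=\frac{Z\,\bar w_x(o_1,o_2)}{\theta_v(\tilde o_1-o_1)\,\theta_v(\tilde o_2-o_2)}.$$
This is uniformly bounded because $\min\theta_v>0$. By Bayes' formula, the left side of (2) equals $\int\psi\,R\bar w_x=\int\psi F_x$, as required. Theorem 1 now applies.

Finally, suppose $f$ comes from a periodic map into $\mathbb R^d$. For each $e$, the function $e\cdot f$ attains a maximum, where $Df^\top e=0$. If points with invertible Jacobian are dense, continuity gives $\Lambda=0$. ∎

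### C. Proof of Theorem 3

(a) Here $\tilde O=(1-\eta)O+\eta$ lies in $[\eta,B]$. Let $E$ be the event that all $m$ observations are replaced. The density of $\tilde{\mathbf o}$ is at most $B^m$, and $E$ contributes $\eta^m$ to it. Hence $\mathbb P(E\mid\tilde{\mathbf o})\ge(\eta/B)^m$. Given $E$ and $\tilde{\mathbf o}$, the states and raw observations have their unconditioned law.

Put $M=\mathbb E_{b,\mathbf a}[\beta\beta^\top]$ and $g_x=\mathbb E_{x,\mathbf a}[\Phi(s_m)\mid\tilde{\mathbf o}]$, and define
$$w(x,\mathbf h)=\frac{\mathbf 1_E}{\mathbb P(E\mid\tilde{\mathbf o})}\,\beta^\top M^{-1}g_x.$$
Then $|w|\le(B/\eta)^m/\alpha$, and
$$\mathbb E_{b,\mathbf a}[w\,\Phi(s_m)\mid\tilde{\mathbf o}]=\mathbb E_{b,\mathbf a}[\Phi(s_m)\beta^\top]M^{-1}g_x=g_x.$$
This is (2).

(b) Regard each $P_a$ as a column-stochastic matrix. Choose $U\subset\mathcal O$ such that $D=\mathrm{diag}(O(U\mid s))$ is not a multiple of the identity. For $\epsilon\in\{0,1\}^m$, let
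$$T_\epsilon=D^{\epsilon_m}P_{a_{m-1}}\cdots D^{\epsilon_1}P_{a_0}.$$
Then $T_\epsilon b=\mathbb E_{b,\mathbf a}[\beta\prod_{i:\epsilon_i=1}\mathbf 1_U(o_i)]$. By Cauchy–Schwarz, $h^\top Mh\ge\max_\epsilon(h^\top T_\epsilon b)^2$.

If the $T_\epsilon$ span all $S\times S$ matrices, this bound is positive for every belief $b$ and unit vector $h$. By compactness it is then uniformly positive. For each action word, spanning means that some minor, a polynomial in the transition entries, is nonzero. It therefore suffices to find one spanning example among real matrices with unit column sums.

Take every $P_a$ equal to $P=W^{-1}\mathrm{diag}(\ell_k)W$, where $\ell_k=2^{2-2^k}$ and the first row of $W$ is $\mathbf 1^\top$. Then $\mathbf 1^\top P=\mathbf 1^\top$.

We can choose $W$ so that all off-diagonal entries of $D'=WDW^{-1}$ are nonzero. By Cramer's rule, $D'_{kl}\det W$ is the determinant of $W$ with row $l$ replaced by $W_kD$, where $W_k$ is row $k$. For $k\ne l$, this polynomial in the free rows is not identically zero:

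- If $k=1$ or $l=1$, take $W_k=\mathbf 1^\top$, which is independent of $\mathbf 1^\top D$.
- Otherwise $S\ge3$. Take $W_k$ to be the indicator of two coordinates on which $D$ differs. Then $\mathbf 1^\top$, $W_k$, and $W_kD$ are independent.

In both cases, complete these rows to a basis. A generic $W$ therefore works for all pairs at once.

Let $n=S^2-S+1$. The words of length $n$ with a single $D$ are $P^{n-i}DP^i$ for $1\le i\le n$. In the eigenbasis, their entries are $\ell_k^nD'_{kl}(\ell_l/\ell_k)^i$. The off-diagonal ratios $\ell_l/\ell_k$ are distinct and differ from $1$. By the Vandermonde determinant, the span of these words contains every off-diagonal matrix unit.

Products of two such units give the diagonal units. Products with $P^n$ give nonzero multiples of the off-diagonal units. Hence the words of length $2n$ span all matrices. ∎

### D. Proof of Theorem 4

(a) In the reference process, the law of the unreleased states given $\mathcal H_t$ is the posterior started from the last released state, or from $\mu$ before the first release. It is a function of $z_t$ alone. So the law of the next output depends only on $(z_t,a_t)$, and $z_{t+1}$ is determined by $z_t$, $a_t$, and that output.

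Equation (1) with $\psi=1$ transfers this Markov property to the denoiser. Taking $\psi=r(\cdot,a)$ and $\psi=P(B\mid\cdot,a)$ gives the other two claims.

(b) Every MDP policy can be implemented from raw observations with the same return, so $\hat V^*\le V^*$.

Let $V(b)$ be the optimal value of the P²OMDP from belief $b$. Let $W(p)$ be the optimal value when the state has law $p$ and a raw observation of it is received first. Both are suprema of linear functionals, hence convex. Also $\inf V\le W\le\sup V$, and
$$V(b)=\max_a\Big\{\int r(s,a)\,b(ds)+\gamma W(P_ab)\Big\}.$$
Since $P_ab\ge\kappa P_ab'$, convexity gives $V(b)\le1+\kappa V(b')+(1-\kappa)\sup V$ for all $b,b'$. Thus $\sup V-\inf V\le1/\kappa$.

If $\mathrm{TV}(b,b')=\delta$, then $P_ab'\ge(1-\delta/\kappa)P_ab$. For $\delta<\kappa$, convexity gives $W(P_ab')-W(P_ab)\le\delta/\kappa^2$. For $\delta\ge\kappa$, the bound on $\sup V-\inf V$ gives the same inequality. Adding the reward term,
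$$|V(b)-V(b')|\le\|b-b'\|_1/\kappa^2.$$

Extend $V-\inf V$ to finite positive measures by homogeneity. The extension is $3/\kappa^2$-Lipschitz in $\|\cdot\|_1$. Its integral at the measures $O(o\mid\cdot)p$, with respect to $u(do)$, is $W(p)-\inf V$. Replacing $O$ by $\tilde O$ changes this integral by at most $6\eta/\kappa^2$.

Now filter the noisier observations to obtain beliefs $\tilde b_t$, and choose $a_t$ to attain the maximum in $V(\tilde b_t)$. This policy is available in the MDP, and
$$\mathbb EV(\tilde b_t)\le\mathbb Er(s_t,a_t)+\gamma\,\mathbb EV(\tilde b_{t+1})+6\eta/\kappa^2.$$
Multiplying by $\gamma^t$ and summing proves the bound.

In model (4), the divergence of $N(0,(\sigma^2+v)I)$ from $N(0,\sigma^2I)$ is at most $dv^2/(4\sigma^4)$. Pinsker's inequality gives the stated $\eta$, since wrapping cannot increase total variation. ∎

### E. Proof of Theorem 5

**Lemma 3 (Exact simulation from a mean).** Let $X_1,X_2,\dots$ be i.i.d. vectors in a known bounded set, with unknown mean $\vartheta$. Let $k$ be a known map from the ambient Euclidean space to probability vectors with entries at least $c>0$, with bounded derivatives up to order three. One can draw exactly from $k(\vartheta)$ using a number of samples whose expectation is finite and independent of the law of $X_1$.

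*Proof:* For $n$ samples with empirical mean $\bar X$ and empirical covariance $\Sigma$, normalized by $n$, define coordinatewise
$$Y_n=k(\bar X)-\frac1{2n}\langle\nabla^2k(\bar X),\Sigma\rangle.$$
Given $2n$ samples, let $D_n$ be $Y_{2n}$ minus the average of $Y_n$ over all subsets of size $n$.

Condition on the $2n$ samples, and let $\bar X,\Sigma$ refer to all of them. The mean of a random half deviates from $\bar X$ by a centered vector with covariance $\Sigma/(2n-1)$ and third absolute moment $O(n^{-3/2})$. Its empirical covariance differs from $\Sigma$ by $O(n^{-1/2})$ in expectation. Both estimates follow from those for independent sampling, because sampling without replacement can only decrease the expectation of a convex function of a sum [22].

By Taylor's formula, the average of $Y_n$ is
$$k(\bar X)+\Big(\frac1{2(2n-1)}-\frac1{2n}\Big)\langle\nabla^2k(\bar X),\Sigma\rangle+O(n^{-3/2})=Y_{2n}+O(n^{-3/2}).$$
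Thus $|D_n|\le Cn^{-3/2}$ for every sample.

Draw an independent integer $I\ge0$ with probabilities $p_i\propto2^{-3i/2}$, and put
$$Y=Y_{n_0}+D_{2^In_0}/p_I.$$
The entries of $Y$ sum to one and are at least $c-O(1/n_0)$. So $Y$ is a probability vector for a large fixed $n_0$. Telescoping gives $\mathbb EY=\lim_n\mathbb EY_n=k(\vartheta)$. Draw from $Y$. The expected number of samples is $\sum_ip_i2^{i+1}n_0<\infty$. ∎

Every predictive law has entries at least $\kappa$, and the sensor has full rank. The models are therefore reconstructible with window $1$, with a common $\alpha>0$ by compactness. Theorems 1 and 3 give one delay $L$ for all of them.

The kernel (6) has finitely many possible inputs. For each input, it is a smooth function of the positive transition matrices. Its entries are at least $\lambda(y)/2>0$ on the compact model class.

Choose known functions $\ell_s$ on $\mathcal O$ with $\mathbb E[\ell_s(o)\mid s']=\mathbf 1_{s=s'}$. Fix an action $a^\circ$. For each $a$, probe with $(a^\circ,a)$ and record $X_{a,s,s'}=\ell_s(o_1)\ell_{s'}(o_2)$. The mean of this vector is
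$$\vartheta_{a,s,s'}=(P_{a^\circ}\mu)(s)\,P(s'\mid s,a).$$
Normalizing over $s'$ recovers $P$, and the denominator is at least $\kappa$.

Thus (6) is a smooth positive probability vector as a function of $\vartheta$ near the compact set of feasible means. Blend it with the uniform vector, using a smooth cutoff, to extend it to the whole space. Apply Lemma 3 with fresh probes at every step. Each released state then has conditional law exactly (6), and the proof of Theorem 1 applies. ∎

### F. Proof of Theorem 6

In parts (a), (b), and (d), play a constant action and let $t\in(L,L+m]$ be the first release time.

**Lemma 4 (Information budget).** For an exact denoiser of strength at most $\eta$ and any measurable $\psi:\mathcal S\to[0,1]$, the reference process satisfies
$$\mathbb E\big(\mathbb E[\psi(s_t)\mid\tilde o_{1:t},s_1]-\mathbb E[\psi(s_t)\mid\tilde o_{1:t}]\big)^2\le t\eta.$$

*Proof:* The left side is the reduction in minimum mean squared error obtained by adding $s_1$ to $\tilde o_{1:t}$. By (1), the smaller error can be achieved from the denoiser's outputs, hence from $o_{1:t}$. The laws of $(s_t,o_{1:t})$ and $(s_t,\tilde o_{1:t})$ are within $t\eta$ in total variation, and the loss lies in $[0,1]$. Their minimum errors therefore differ by at most $t\eta$. ∎

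(a) Suppose an exact denoiser exists. Lemma 4 with $\eta=0$ shows that the law of $s_t$ given $(s_1,o_{1:t})$ almost surely does not depend on $s_1$. By continuity and full support, this holds for all values of $(s_1,o_{1:t})$.

We claim that two distinct positive continuous predictive densities $\pi,\pi'$ remain distinct after one more step, for some observation $o$. Otherwise, injectivity of convolution with $\theta_q$ gives, for all $o$,
$$f_\#[\theta_{\sigma^2}(o-\cdot)\pi]=c(o)\,f_\#[\theta_{\sigma^2}(o-\cdot)\pi'],\qquad c=\frac{\theta_{\sigma^2}*\pi}{\theta_{\sigma^2}*\pi'},$$
where $f_\#$ denotes the image measure.

Let $s^*$ be the only preimage of $f(s^*)$. Evaluate both sides on balls shrinking to $f(s^*)$. By compactness, their preimages shrink to $s^*$, so $c(o)=\pi(s^*)/\pi'(s^*)$. Thus $c$ is constant, and normalization forces $c=1$. Then $\pi=\pi'$, which proves the claim.

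Since $f$ is nonconstant, two values of $s_1$ give different predictive densities for $s_2$. Choose observations successively to keep the predictive densities different. The filters at time $t$ then differ, a contradiction.

(b) In the reference process, $|\mathbb Ee^{in(s_t-s_1)}|=|\hat p(n)|^{t-1}$.

In the actual process, let $\bar e=t^{-1}\sum_{j\le t}e_j$. The observations are functions of $s_t+\sigma\bar e$, the increments of the walk, and the differences $e_j-\bar e$. Since $s_t$ is uniform and independent of the increments and sensor noises, these variables are jointly independent of $\bar e$. For the first released state $\hat s_1$, it follows that
$$|\mathbb Ee^{in(s_t-\hat s_1)}|\le|\mathbb Ee^{-in\sigma\bar e}|=e^{-\sigma^2n^2/(2t)}.$$
Equation (1) gives the claim with $c=\sigma^2/(2t(t-1))$.

(c) Play any fixed action sequence. At a release time $t$, equation (1) shows that the law of $s_t$ given the released value $\hat s_{t-L}=x$ is column $x$ of $P_{a_{t-1}}\cdots P_{a_{t-L}}$. Each value $x$ has positive probability. Each column is therefore an average of the true filter $\mathbb P(s_t\in\cdot\mid o_{1:t})$.

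There are finitely many such products, and all are invertible. Hence there is $c>0$ such that, for every product and every unit vector $h$, some column $g$ has $|h^\top g|\ge c$.

Choose $n$ with $2(1-\kappa^2)^n<c$, and suppose the model is not reconstructible with window $n$. The matrix $\mathbb E_{b,\mathbf a}[\beta\beta^\top]$ is continuous in $b$ by dominated convergence. So there are $b$, $\mathbf a$, and a unit vector $h$ with $h^\top\beta=0$ almost surely.

Play a sequence that ends with $\mathbf a$ at a release time $t>n$. By Assumption 1, the law of its last $n$ observations is equivalent to their law under $(b,\mathbf a)$. By Lemma 1, the inner product of $h$ with the true filter is almost surely at most $2(1-\kappa^2)^n$ in absolute value. The same holds for every average of the filter, contradicting the choice of $c$.

(d) For small $\eta$, all emission probabilities of $\tilde O$ are bounded below by a constant. Let $g_x$ be the law of $s_t$ given $\tilde o_{1:t}$ and $s_1=x$. These vectors are the normalized columns of
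$$T=\tilde D_tP\cdots\tilde D_2P,$$
where $\tilde D_j$ is the diagonal matrix of the probabilities of $\tilde o_j$.

The column sums of $T$ are at most $1$, so $|\det(g_1,\dots,g_S)|\ge|\det T|\ge c^t$ for some $c\in(0,1)$. Subtracting the second column from the first and applying Hadamard's inequality gives $|g_1-g_2|\ge c^t$. After decreasing $c$, every value of $s_1$ also has posterior probability at least $c^t$.

Summing Lemma 4 over the indicators of the $S$ states gives $c^{3t}/2\le St\eta$. Hence $L+m\ge t\ge c'\log(1/\eta)$. ∎
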